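\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{informaltheorem}{Theorem}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\E}{\mathbb{E}}

\title{Simultaneous Competitive and Regret Guarantees:\\
General Algorithms and a Four-Way Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $c$ be the best deterministic competitive ratio of an online problem.
We ask by how much the realized cost of a low-regret algorithm must sometimes exceed $c\OPT$, and call this excess the slack.
For every problem with bounded switching costs, we obtain expected regret $O(\sqrt{\OPT\log(k+1)})$ against $k$ experts with slack $O(\sqrt{\OPT})$.
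The slack drops to $O(\log\OPT)$ whenever randomization improves the competitive ratio.
For metrical task systems on any $n$-point metric it is constant: no realization costs more than $(2n-1)\OPT$ plus $2n$ diameters.
We then determine the optimal slack for every problem that consists of repeated rounds of a finite online problem.
It is always one of $0$, $\Theta(\log\log\OPT)$, $\Theta(\log\OPT)$, and $\Theta(\sqrt{\OPT})$, and explicit conditions on the cost matrix decide which.
All four cases occur.
Repeated discrete ski rental, for example, has optimal slack $\Theta(\log\log\OPT)$.
\end{abstract}

\section{Introduction}

A deterministic competitive algorithm gives a guarantee that cannot fail, but it may perform poorly on inputs for which a good policy is at hand.
A randomized learner can match the best of several such policies, called experts, up to a small expected regret.
An unlucky run of the learner, however, can be much more expensive than the deterministic guarantee allows.

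Harada, Kawase, and Sumita~\cite{hks} recently reconciled these two goals for TCP acknowledgment, whose deterministic ratio is two.
No run of their algorithm costs more than $(2+\varepsilon)\OPT$, and its expected regret against $k$ experts is $O(\sqrt{\OPT\log(k+1)}+\log(1/\varepsilon))$.
They also prove that $\varepsilon=0$ forces linear regret.
Their arguments rely on the threshold rules of that problem, and they point out that compatibility varies from one problem to another.

We study what governs this variation.
We keep the ratio at its optimal deterministic value $c$ and require
\[
 C_{\ALG}\le c\OPT+f(\OPT)
 \qquad\text{for every input and every realization.}
\]
How small can the \emph{slack} $f$ be if the expected regret is to be $O(\sqrt{\OPT})$, and which features of the problem determine the answer?

\subsection{Our results}

Our algorithms apply to \emph{switchable} problems, in which one can change from one simulated algorithm to another at bounded cost.
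Examples include metrical task systems, paging, list update, and server problems on finite metrics.
Throughout, hidden constants may depend on the problem, but not on the input or the experts.

\begin{informaltheorem}[Upper bounds; see Theorem~\ref{thm:upper}]
Every switchable problem with a deterministic $c$-competitive algorithm admits expected regret $O(\sqrt{(\OPT+1)\log(k+1)})$ with slack $O(\sqrt{\OPT+1})$.
If some randomized algorithm has ratio below $c$, slack $O(\log(\OPT+2))$ suffices.
For metrical task systems on $n$ points with diameter $\Lambda$, the same regret is attained while every realization satisfies
\[
 C_{\ALG}\le(2n-1)\OPT+2n\Lambda .
\]
None of these algorithms needs to know $\OPT$ in advance.
\end{informaltheorem}

A randomized competitive algorithm can serve as one of the experts.
Thus a single algorithm for metrical task systems has the optimal deterministic ratio $2n-1$~\cite{bls} in every realization, has ratio $O(\log^2n)$~\cite{bcll} in expectation, and has the above regret.
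For the $h$-server problem on a finite metric, the deterministic ratio is $h$~\cite{ckz} and the randomized ratio is $O(\log^2h)$~\cite{openai}.
Our theorem combines them with logarithmic slack for all sufficiently large $h$.

Our main result answers the question completely when the input is a sequence of rounds, each of which is an instance of a fixed finite online problem.
Call a nonempty set of round inputs a \emph{trap} if every deterministic strategy that has ratio at most $c$ on all of them has ratio exactly $c$ on all of them.

\begin{informaltheorem}[Classification; see Theorems~\ref{thm:upper} and~\ref{thm:lower}]
For a repeated finite problem with $c>1$, the smallest slack that permits expected regret $O(\sqrt{\OPT})$ against every finite family of experts is as follows.
\begin{center}
\begin{tabular}{cll}
Type & Condition & Slack\\ \hline
I & on each input, some $c$-competitive strategy has ratio below $c$ & $0$\\
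II & not of type I, and there is no trap & $\Theta(\log\log\OPT)$\\
III & there is a trap, and the randomized ratio is below $c$ & $\Theta(\log\OPT)$\\
IV & the randomized ratio equals $c$ & $\Theta(\sqrt{\OPT})$
\end{tabular}
\end{center}
The lower bounds need only one deterministic expert.
For types II and III, they persist if regret $O(\OPT^\alpha)$ is allowed for any fixed $\alpha<1$.
\end{informaltheorem}

We prove the classification only for repeated finite problems.
In particular, we do not determine the optimal slack for the server problem.
Our bounds also do not imply the $\log(1/\varepsilon)$ term that \cite{hks} obtains for TCP acknowledgment.

\subsection{Overview of techniques}

\paragraph{Learning on a small budget.}
As in \cite{hks}, we track a budget, here $\Phi(t)=c\OPT(t)-C_{\ALG}(t)$, and alternate between learning and increasing the budget.
Their learning block may consume a budget proportional to its size.
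We show that a block of size $m$ can be made to consume only $O(\sqrt m)$ in every realization.
It therefore suffices to earn $O(\sqrt{\OPT})$ in total, and the whole cost of earning it can be charged to the regret.
What remains is to find how far the budget may have to fall while it is being earned.

\paragraph{Earning the budget.}
A better randomized ratio yields bets with bounded losses and positive expected gains.
Long losing streaks are exponentially unlikely, and the algorithm can afford to wait them out; this gives logarithmic slack.
Without a trap, risky strategies can be played so rarely that any input threatening them is far more likely to reward a less risky one.
The probability of a losing streak then decays doubly exponentially.
In metrical task systems the stake can be made arbitrarily small, so the algorithm bets a fraction of its reserve and never runs out.

\subsection{Related work}

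\paragraph{Guarantees for every realization.}
The closest work is \cite{hks}.
We take from it the budget viewpoint and the use of a random threshold on the cost difference of two simulations.
Tail constraints on competitive ratios are studied by Dinitz et al.~\cite{dinitz} and Basiak et al.~\cite{basiak}.
Komm et al.~\cite{komm} turn expected competitive guarantees into high-probability ones.

\paragraph{Simultaneous competitive and regret guarantees.}
Andrew et al.~\cite{andrew} exhibit a conflict between the two measures in smoothed online convex optimization.
Daniely and Mansour~\cite{dm} combine them for metrical task systems, with a competitive guarantee that holds in expectation.
Constant regret to a distinguished baseline is obtained in \cite{evendar,kp,sani}, for expected or fractional losses.
Risking only what has already been gained is the principle behind conservative bandits~\cite{wu} and safe opponent exploitation~\cite{gs}.

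\paragraph{Combining online algorithms.}
Blum and Burch~\cite{bb} combine task system algorithms by expert learning.
We use the learner of Geulen, V\"ocking, and Winkler~\cite{gvw}.
Restarting a rule that has switched too often appears in work of Altschuler and Talwar~\cite{at}.
Playing strategies with probabilities $1,q,q^2,\dots$ in an elimination order is familiar from concurrent reachability games~\cite{ahk}, and proportional betting goes back to Kelly~\cite{kelly}.

\section{Model}
\label{sec:model}

An input is a finite sequence of requests, one per step, fixed independently of all random choices.
Costs are nonnegative.
We write $C_A(t)$ for the cost of algorithm $A$ in the first $t$ steps and $\OPT(t)$ for the offline optimum of these steps, and we omit $t$ for the whole input.
A \emph{fresh copy} of $A$ at time $t_0$ is a simulation of $A$, from the initial state, on the requests after $t_0$.
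The offline optimum of steps $t_0+1,\dots,t$ taken alone is $\OPT^{t_0}(t)$.

A problem is \emph{switchable} if, after scaling costs by a constant, it has the following properties.
\begin{enumerate}
\item[(S1)] An algorithm that simulates several online algorithms or fresh copies can \emph{follow} one of them in each step.
If that simulation pays $a$ in the step, the follower pays at most $\min\{1,a\}$, plus at most one if it did not follow the same simulation in the previous step.
\item[(S2)] $0\le\OPT(t)-\OPT(t-1)\le1$.
\item[(S3)] $\OPT^{t_0}(t)\le\OPT(t)-\OPT(t_0)+1$.
\end{enumerate}
A metrical task system is switchable if its diameter and the cheapest cost of each task are bounded.
Indeed, a switch costs at most the diameter, and an expensive step can be replaced by a detour through a cheapest state.
Time-slotted TCP acknowledgment is also switchable, because a switch or an expensive step can be handled by acknowledging all pending packets.

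We fix a deterministic algorithm $B$ with $C_B\le c\OPT+\beta$ on every input, where $c\ge1$ and $\beta\ge0$.
The \emph{budget} of $\ALG$ is $\Phi(t)=c\OPT(t)-C_{\ALG}(t)$.
For a nondecreasing function $f\ge0$, we say that $\ALG$ has \emph{slack} $f$ if $\Phi(t)\ge-f(\OPT(t))$ for all inputs, times, and realizations.
The experts $A_1,\dots,A_k$ are randomized online algorithms that $\ALG$ can simulate, with coins independent of its own.
The expected regret is $\Reg(\ALG)=\E[C_{\ALG}-\min_iC_{A_i}]$.

\paragraph{Repeated finite problems.}
Such a problem has a finite set $J$ of round inputs, a finite set $S$ of deterministic strategies for one round, and costs $\kappa(s,j)>0$, scaled to be at most one.
In each round the algorithm commits to some $s\in S$, learns $j\in J$, and pays $\kappa(s,j)$.
A strategy may itself be an online rule that reacts to the round as it unfolds.
The offline optimum pays $\opt(j)=\min_s\kappa(s,j)$ in that round, so $\OPT=\Theta(N)$ and $\OPT\le N$ after $N$ rounds.
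With rounds as steps, the problem is switchable.
Its optimal deterministic ratio is
\[
 c=\min_{s\in S}\max_{j\in J}\frac{\kappa(s,j)}{\opt(j)},
\]
with $\beta=0$, and we assume $c>1$.

A round changes the budget by the \emph{gain} $g(s,j)=c\opt(j)-\kappa(s,j)$.
Let $g_0$ and $G$ be the smallest and largest nonzero values of $|g|$.
A strategy is \emph{safe on} $J'\subseteq J$ if its gain is nonnegative throughout $J'$, and \emph{safe} if it is safe on $J$.
Thus a nonempty $J'$ is a trap if every strategy that is safe on $J'$ has zero gain throughout $J'$.
The four types are as follows.
\begin{enumerate}
\item[I.] On each input, some safe strategy has positive gain.
\item[II.] The problem is not of type I and has no trap.
\item[III.] There is a trap, and some mixed strategy has positive expected gain on every input.
\item[IV.] No mixed strategy has positive expected gain on every input.
\end{enumerate}
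A problem of type I has no trap.
In type IV, the minimax theorem gives a distribution on $J$ under which no strategy has positive expected gain, and its support is a trap.
Hence every problem has exactly one type, and type IV is precisely the case in which randomization does not improve the ratio.

\begin{lemma}
\label{lem:examples}
All four types occur.
Ski rental with unit rent, integer price $P\ge2$, and seasons of $1$ to $2P$ days has type II.
\end{lemma}

Appendix~\ref{app:examples} contains the proof.

\section{Simultaneous competitive and regret guarantees}
\label{sec:upper}

\begin{theorem}
\label{thm:upper}
For every switchable problem and every family of $k\ge1$ experts, there is a randomized online algorithm with
\[
 \Reg(\ALG)\le O\bigl(\sqrt{(\OPT+1)\log(k+1)}\bigr)
\]
and with the following slack:
\begin{enumerate}
\item[(a)] $O(\sqrt{\OPT+1})$ in general;
\item[(b)] $O(\log(\OPT+2))$ if some randomized algorithm $R$ satisfies $\E[C_R]\le c'\OPT+\beta'$ with $0\le c'<c$;
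\item[(c)] $O(\log\log(\OPT+4))$ for a repeated finite problem without a trap;
\item[(d)] $0$ for a repeated finite problem of type I;
\item[(e)] $2n\Lambda$, with $c=2n-1$, for metrical task systems with arbitrary tasks on $n\ge2$ points of diameter $\Lambda$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:guard} limits the budget that an arbitrary algorithm can consume, and Section~\ref{sec:learning} applies this to a learner.
Section~\ref{sec:recovery} develops the procedures that earn budget, and Section~\ref{sec:full} assembles the algorithm.

\subsection{Guarding with a competitive algorithm}
\label{sec:guard}

The \emph{block} of size $m\ge1$ starting at $t_0$ ends at the first $t$ with $\OPT(t)\ge\OPT(t_0)+m$.
It is \emph{incomplete} if the input ends first.
Given $t_0$, the block depends only on the input.
By (S2) and (S3), a fresh copy of $B$ pays at most $L=c(m+2)+\beta$ in the block.

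Let $A$ be any randomized rule for following simulations.
Its \emph{charge} $a_t\in[0,2]$ in step $t$ is the bound in (S1), including its own switches.
Let $b_t\in[0,1]$ be the cost of the fresh copy of $B$ in step $t$, truncated at one.

The \emph{guarded} version of $A$ simulates both throughout the block and proceeds in trials $i=1,\dots,\lceil\sqrt L\rceil$.
Trial $i$ draws $\xi_i$ uniformly from $[0,8^i\sqrt L]$.
Let $D(t)$ be the sum of $b_u-a_u$ over the steps $u\le t$ of this trial.
The trial follows $A$ in step $t$ if $D(t-1)>\xi_i$, and follows $B$ otherwise.
Step $t$ is a \emph{crossing} if exactly one of $D(t-1)$ and $D(t)$ exceeds $\xi_i$.
The trial ends as soon as it has had at least $2^{-i}\sqrt L$ crossings.
If the last trial ends, we follow $B$ for the rest of the block.

\begin{lemma}
\label{lem:guard}
There is a constant $K\ge1$, depending only on $c$ and $\beta$, with the following property.
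In a guarded block of size $m$, complete or not, every realization satisfies $\Phi(t)\ge\Phi(t_0)-K\sqrt m$ throughout.
Conditional on the history at $t_0$, the cost $X$ of the block satisfies
\[
 \E[X]\le\E\Bigl[\sum_ta_t\Bigr]+K\sqrt m .
\]
\end{lemma}

\begin{proof}
Fix the realization of $A$, and consider trial $i$ up to a time at which it has had $N$ crossings.
In a step that is not a crossing, the change of $(D-\xi_i)^+$ equals the amount saved relative to $b_t$.
In a crossing, the two differ by at most two.
The trial makes at most $N+1$ switches of its own.
Its cost so far is therefore at most
\begin{equation}
\label{eq:trial}
 \sum b_t-(D-\xi_i)^++3N+1
 =\min\Bigl\{\sum b_t,\ \sum a_t+\xi_i\Bigr\}+3N+1,
\end{equation}
where the sums run over its steps.
Since $N\le2^{-i}\sqrt L+1$, the terms $3N+1$ of all trials and the final switch add up to at most $3\sqrt L+4\lceil\sqrt L\rceil+1\le12\sqrt L$.
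Take the first term of the minimum in \eqref{eq:trial}.
The guarantee of $B$ and (S3) then give $\Phi(t)\ge\Phi(t_0)-c-\beta-12\sqrt L$.

For the expectation, condition on the start of trial $i$ and extend $D$ to the end of the block.
An upward crossing in step $t$ requires $\xi_i\in[D(t-1),D(t))$, which has probability at most $b_t/(8^i\sqrt L)$.
At least half of all crossings are upward, so their expected number is at most $2\cdot8^{-i}\sqrt L$.
By Markov's inequality, the trial ends with probability at most $2\cdot4^{-i}$.
Thus the first $i$ trials all end with probability at most $2^{-i^2}$.
In particular, the last trial ends with probability at most $2^{-L}$, after which we pay at most $L$.
The second term of the minimum now yields
\[
 \E[X]\le\sum_ta_t+\sqrt L\sum_{i\ge1}8^i2^{-(i-1)^2}+12\sqrt L+L2^{-L}
 =\sum_ta_t+O(\sqrt L).
\]
Averaging over $A$ and using $L=O(m)$ proves the lemma.
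\end{proof}

\subsection{Learning with switching costs}
\label{sec:learning}

We use the learner of \cite{gvw}, with the following guarantee from \cite[Lemma~3.4]{hks}.
Given a rate $0<\eta\le1/2$ and $k$ fixed loss sequences with values in $[0,2]$ and totals $L_1,\dots,L_k$, its expected loss plus its expected number of switches is at most
\begin{equation}
\label{eq:learner}
 L_i+4\eta L_i+\frac{4\ln k}{\eta}\qquad\text{for every }i .
\end{equation}
A \emph{learning block} runs the guarded version of this learner with $\eta=\min\{1/2,\sqrt{\ln(k+1)/L}\}$.
The losses are the experts' step costs truncated at one, and the experts are not restarted.

\begin{lemma}
\label{lem:learning}
Fix the input, the realizations of the experts, and the history before a learning block of size $m$.
For every $i$, the expected cost of the block exceeds the cost of $A_i$ in the block by at most $O(\sqrt{m\log(k+1)})$.
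\end{lemma}

\begin{proof}
Let $L_i$ be the truncated cost of $A_i$ in the block.
By the preceding proof, the block always costs at most $L+12\sqrt L$.
This settles the cases $L_i>L$ and $L\le4\ln(k+1)$.
Otherwise \eqref{eq:learner} is at most $L_i+8\sqrt{L\ln(k+1)}$, and Lemma~\ref{lem:guard} applies.
\end{proof}

\subsection{Increasing the budget}
\label{sec:recovery}

A \emph{recovery procedure with slack $f$} takes a target $x\ge1$.
When it is started at time $t_0$, after any history and on any remaining input, it must satisfy the following.
\begin{enumerate}
\item[(R1)] Every realization keeps $\Phi(t)\ge\Phi(t_0)-f(\OPT(t))$.
\item[(R2)] If it returns at time $t$, then $\Phi(t)\ge\Phi(t_0)+x$.
\item[(R3)] Its expected cost is $O(x)$, counting also the runs in which the input ends first.
\end{enumerate}

For type I, we play a uniformly random safe strategy in each round until the target is reached.
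The budget never decreases, and its expected increase per round is at least $g_0/|S|$.
This is a recovery procedure with slack $0$.

The next two procedures are built from \emph{attempts}.
An attempt takes a target $z\ge1$ and keeps the budget at least its starting value minus a constant $H$.
If it stops, it has either raised the budget by at least $z$ or \emph{failed}.

\begin{lemma}
\label{lem:attempts}
Suppose that for each $y\ge1$ there is an attempt with failure probability at most $\pi_y$ and expected cost $O(E_yz)$, with constants independent of $y$.
Let $1\le W_1\le W_2\le\cdots$ satisfy
\[
 \sum_{y\ge1}\pi_1\cdots\pi_{y-1}\,(W_y+yE_y)<\infty .
\]
Then there is a recovery procedure with slack $O(1+|\{y:W_y\le\OPT\}|)$.
\end{lemma}

\begin{proof}
Let $H'=H+c+\beta+1$.
In iteration $y=1,2,\dots$, first follow a fresh copy of $B$ for a block of size $W_y$.
Then run attempt $y$ with target $x+yH'$, and return if it reaches that target.

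Following $B$ lowers the budget by at most $c+\beta+1$.
Hence $\Phi(t)\ge\Phi(t_0)-yH'$ throughout iteration $y$, which gives (R2).
Iteration $y\ge2$ begins only when $\OPT(t)\ge W_{y-1}$, which gives (R1).
It is reached with probability at most $\pi_1\cdots\pi_{y-1}$ and then costs $O(W_y+yE_yx)$ in expectation.
Summing gives (R3).
\end{proof}

Our attempts repeat a \emph{bet} of bounded cost until the total gain is at least $z$ or at most $-H_0$, the latter being a failure.
Whether a bet is completed before the input ends will depend only on the input and its starting time.
Suppose that, conditional on the past, the gain $Y$ of each complete bet satisfies
\begin{equation}
\label{eq:bet}
 |Y|\le M,\qquad \E[Y]\ge\mu>0,\qquad \E[e^{-\lambda Y}]\le1 .
\end{equation}
By optional stopping, the attempt fails with probability at most $e^{-\lambda H_0}$, and its expected number of complete bets is at most $(z+M)/\mu$.

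\begin{lemma}
\label{lem:gap}
Under the assumption of Theorem~\ref{thm:upper}(b), there is a recovery procedure with slack $O(\log(\OPT+2))$.
\end{lemma}

\begin{proof}
A bet is a guarded fresh copy of $R$ on a block of constant size $m_0$.
By (S3) and Lemma~\ref{lem:guard}, a complete bet has $-K\sqrt{m_0}\le Y\le c(m_0+1)$ and
\[
 \E[Y]\ge(c-c')m_0-c'-\beta'-1-K\sqrt{m_0}.
\]
Choose $m_0$ so that this is at least one, and let $M\ge1$ bound $|Y|$.
Since $e^u\le1+u+u^2$ for $|u|\le1$, condition \eqref{eq:bet} holds with $\mu=1$ and $\lambda=1/M^2$.
With $H_0=M^2\ln4$, we obtain attempts with $H=H_0+K\sqrt{m_0}$, $\pi_y=1/4$, and $E_y=1$.
Apply Lemma~\ref{lem:attempts} with $W_y=2^y$.
\end{proof}

\begin{lemma}
\label{lem:notrap}
A repeated finite problem without a trap has a recovery procedure with slack $O(\log\log(\OPT+4))$.
\end{lemma}

\begin{proof}
Set $J_0=J$.
While $J_{i-1}$ is nonempty, it is not a trap, so some strategy $s_i$ is safe on it and has positive gain somewhere on it.
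Let $J_i=\{j\in J_{i-1}:g(s_i,j)=0\}$.
This ends with $J_\ell=\emptyset$ for some $\ell\le|J|$.

For $0<q\le1/2$, a bet is a single round in which we play $s_i$ with probability $(1-q)q^{i-1}$ for $i<\ell$, and $s_\ell$ with probability $q^{\ell-1}$.
Suppose the input lies in $J_{i-1}\setminus J_i$.
Then $s_1,\dots,s_{i-1}$ have zero gain.
Strategy $s_i$ gains at least $g_0$ and is played with probability $p\ge q^{i-1}/2\ge q^\ell$.
The later strategies, which are the only ones that can lose, have total probability at most $2qp$.

Fix $q_0\le1/4$ with $2q_0G\le g_0/2$ and $(4q_0)^{g_0/G}\le1/2$.
For $q\le q_0$, define $\lambda$ by $e^{-\lambda G}=4q$.
Then
\[
 \E[Y]\ge p(g_0-2qG)\ge\frac{q^\ell g_0}{2},
 \qquad
 \E[e^{-\lambda Y}]\le1-\frac p2+\frac{2qp}{4q}=1 .
\]
Taking $H_0=G$ gives an attempt with $H=2G$, failure probability at most $4q$, and expected cost $O(q^{-\ell}z)$.

Let $\rho=1+1/(2\ell)$.
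For attempt $y$, use $q=q_02^{-\rho^y}$ and $W_y=2^{\rho^y}$.
Then $E_y=O(2^{\ell\rho^y})$, whereas
\[
 \pi_1\cdots\pi_{y-1}\le2^{-(\rho+\cdots+\rho^{y-1})}=2^{-2\ell(\rho^y-\rho)} .
\]
The series in Lemma~\ref{lem:attempts} converges, and only $O(\log\log(\OPT+4))$ of the $W_y$ are at most $\OPT$.
\end{proof}

We turn to metrical task systems.
Subtracting from each task its smallest entry lowers the costs of all algorithms by the same amount.
It therefore suffices to prove Theorem~\ref{thm:upper}(e) when every task has a free state.
After scaling to $\Lambda=1/2$, this problem is switchable, and $B$ is the $(2n-1)$-competitive algorithm of \cite{bls}.
The next proof adds small bets to the classical work function analysis of that ratio.

\begin{lemma}
\label{lem:mts}
This problem has a recovery procedure with $c=2n-1$ and slack $2n\Lambda$.
\end{lemma}

\begin{proof}
Let $d$ be the metric and $d_0$ its smallest positive distance.
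We truncate each task $\tau$ at $2\Lambda$ and spread it over one unit of continuous time, during which a server at state $s$ pays at rate $\tau(s)$ and may move.
A discrete algorithm pays no more.
It walks the same route and serves the task at the cheapest state visited, with a detour to a free state if that entry was truncated.

\paragraph{A potential.}
We maintain a function $w$ on the states with $w(u)\le w(v)+d(u,v)$ for all $u,v$.
Initially $w\equiv\OPT(t_0)$.
During a task, we raise $w(u)$ at rate $\tau(u)$ or not at all.
Let $W_t(u)$ be the minimum cost of serving $t$ tasks and ending at $u$.
The recursion $W_t(u)=\min_v(W_{t-1}(v)+\tau(v)+d(v,u))$ for the original tasks shows by induction that $w\le W_t$ after task $t$.

For a server at $s$, put $\Psi=2\sum_uw(u)-w(s)$.
Its initial value is $\Psi_0=c\OPT(t_0)$, and after task $t$ we have $\Psi\le c(\OPT(t)+\Lambda)$.
Define the \emph{reserve}
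\[
 r=\Lambda+\Psi-\Psi_0-(\text{cost since }t_0).
\]
Then, after each task,
\begin{equation}
\label{eq:reserve}
 \Phi(t)-\Phi(t_0)\ge r-2n\Lambda .
\end{equation}
The \emph{gap} of a state $u$ is $\min_{v\ne u}(w(v)+d(u,v)-w(u))$.
A marker \emph{runs normally} if $w$ is raised at its state while the gap is positive, and it moves to a minimizing $v$ when the gap is zero.
If the server runs normally, its cost equals the increase of $\Psi$, so $r$ is unchanged.
Raising $w$ by $a$ at another state increases $r$ by $2a$.
Moving the server to a minimizing $v$ when the gap is $\delta$ decreases $r$ by $\delta$.

\paragraph{A bet.}
Set $\delta=\min\{r/16,d_0/2\}$.
First let the server run normally until its gap equals $\delta$.
This raises $w$ by $O(\Lambda)$ in total.
Indeed, a stay that starts with gap below $\delta$ adds less than $d_0/2$, and the ensuing move lowers the value of $w$ at the server by at least $d_0$.
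That value can fall by at most $\Lambda$ overall.
The final stay adds at most $2\Lambda$.

Now let $s$ be the server's state and $v$ a minimizer for its gap.
Put a stationary marker at $s$ and a normally running marker at $v$.
Raise $w$ at both markers until the total increase is $\delta$.
The gap of $s$ stays nonnegative.
The running marker starts at value $w(v)=w(s)+\delta-d(s,v)\le w(s)-\delta$ and only moves to smaller values, so it never enters $s$.
At the start, a fair coin decides which marker the server follows.
Neither the markers nor the completion of the bet depends on this coin.

If the running marker receives $a\in[0,\delta]$ of the increase, then $r$ changes by
\[
 Y=2a\qquad\text{or}\qquad Y=-\delta+2(\delta-a),
\]
with equal probability.
Thus $\E[Y]=\delta/2$ and $-\delta\le Y\le2\delta$.
The reserve stays positive during the bet, so \eqref{eq:reserve} gives (R1).

\paragraph{Repeating the bet.}
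We bet until $r\ge x+2n\Lambda$ at the end of a bet.
We then run normally to the end of the current task and return, which gives (R2).
Every realization has finitely many bets per task.
Each losing bet moves the server by at least $d_0$ and the cost is bounded, so there are finitely many losses.
Between losses $\delta$ does not decrease, and each bet raises $w$ by at least $\delta$.

Since $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$, each complete bet increases $r+\ln r$ in expectation by at least
\[
 \frac\delta2+\frac{\delta}{2r}-\frac{4\delta^2}{r^2}
 \ge\frac\delta2+\frac{\delta}{4r}
 \ge\min\Bigl\{\frac{d_0}4,\frac1{64}\Bigr\}.
\]
This quantity starts at a constant and never exceeds $O(x)$.
Hence the expected number of bets is $O(x)$.
Finally, $r>0$ bounds the cost by $\Lambda$ plus twice the total increase of $w$.
Each bet, and the remainder of the last task, adds $O(\Lambda)$ to that increase.
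This proves (R3).
\end{proof}

\subsection{The full algorithm}
\label{sec:full}

The algorithm runs stages $j=0,1,2,\dots$, each consisting of two parts.
\begin{enumerate}
\item Run the recovery procedure with target $K2^{j/2}$. In case (a), skip this part.
\item Run a learning block of size $2^j$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Stage $j\ge1$ starts only after a complete block of size $2^{j-1}$.
Hence every stage started by time $t$ satisfies $2^j\le2\OPT(t)+1$.

\paragraph{Competitive guarantee.}
By Lemma~\ref{lem:guard}, the learning block of stage $j$ lowers the budget by at most $K2^{j/2}$ at any point.
In case (a), these amounts sum to $O(\sqrt{\OPT(t)+1})$.
In the other cases, (R2) shows by induction that the budget is nonnegative at the start of each stage and throughout each learning block.
By (R1), the slack of the algorithm is that of its recovery procedure.
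Lemmas~\ref{lem:gap}, \ref{lem:notrap}, and~\ref{lem:mts} give (b), (c), and (e), and the procedure for type I gives (d).

\paragraph{Regret bound.}
Fix the realizations of the experts, and let $A_i$ be the cheapest.
Conditional on being started, the recovery in stage $j$ costs $O(2^{j/2})$ in expectation by (R3).
By Lemma~\ref{lem:learning}, the learning block costs at most $O(\sqrt{2^j\log(k+1)})$ more in expectation than $A_i$ pays during it.
The blocks are disjoint and costs are nonnegative.
Summing over $j$ and then averaging over the experts proves the bound.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

In this section we fix a repeated finite problem with $c>1$.
A \emph{constant expert} plays the same strategy in every round.
We first note that the order $\sqrt{\OPT}$ of the regret cannot be improved, whatever the slack.

\begin{lemma}
\label{lem:sqrt}
There are two constant experts against which every algorithm has expected regret $\Omega(\sqrt N)$ on some input of $N$ rounds.
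\end{lemma}

The standard proof is in Appendix~\ref{app:sqrt}.
The following theorem, with $\alpha=1/2$, matches Theorem~\ref{thm:upper} and completes the classification.

\begin{theorem}
\label{thm:lower}
Let $1/2\le\alpha<1$.
In each case below, there is a constant expert such that every algorithm with slack $f$ and expected regret $O(\OPT^\alpha)$ against this expert satisfies the stated bound as $T\to\infty$.
\begin{enumerate}
\item[(a)] If the problem is not of type I, then $f(T)=\Omega(\log\log T)$.
\item[(b)] If it has a trap, then $f(T)=\Omega(\log T)$.
\item[(c)] If it is of type IV, then $f(T)=\Omega(T^{1-\alpha})$.
\end{enumerate}
\end{theorem}

We use the assumptions in the following form.
On every input of $N$ rounds, the expected regret is at most $CN^\alpha$ for a constant $C$, and every realization has $\Phi(t)\ge-f(N)$ for all $t\le N$.

\subsection{Problems not of type I}

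Here low regret forces the algorithm to take a risk within a limited time.
An oblivious adversary can guess that time with inverse polynomial probability.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
There is an input $j^*$ on which every safe strategy has zero gain.
Let the expert play a best response to $j^*$, whose gain is $\gamma=(c-1)\opt(j^*)>0$.
A round with input $j^*$ contributes nonnegative regret, and exactly $\gamma$ if the algorithm plays a safe strategy.
Any other round contributes at least $-1$.

Put $N_0=2$ and $N_{y+1}=N_y^{d'}$, where $d'$ is a constant chosen below.
We construct inputs $\sigma_y$ with at most $N_y$ rounds, at most $y$ of which differ from $j^*$.
They will have the property that the event $F_y$, that $\Phi\le-yg_0$ after $\sigma_y$, has probability at least $1/N_y$.
The empty input serves as $\sigma_0$.

Given $\sigma_y$, append $N=N_y^d$ copies of $j^*$.
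Let $p$ be the probability that $F_y$ occurs and the algorithm plays only safe strategies in the appended rounds.
The regret bound gives
\[
 \gamma Np-y\le C(2N)^\alpha .
\]
Since $y\le N_y$ and $N_y\ge2$, a sufficiently large integer constant $d$ ensures $p\le1/(2N_y)$.

There are therefore an appended round $t$ and a strategy $s$ that is not safe with the following property.
With probability at least $1/(2N_yN|S|)$, the event $F_y$ occurs and the first unsafe strategy in the appended rounds is $s$, played in round $t$.
Form $\sigma_{y+1}$ by ending the input at round $t$ and replacing the input of that round by some $j$ with $g(s,j)<0$.
This does not affect the algorithm's choices up to and including round $t$.
On the event just described, the earlier appended rounds have zero gain and round $t$ loses at least $g_0$.
Thus $d'=d+2+\lceil\log_2|S|\rceil$ completes the induction.

Each $F_y$ has positive probability, so $f(2^{(d')^y})\ge yg_0$ for all $y$.
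The claim follows because $f$ is nondecreasing.
\end{proof}

\subsection{Problems with a trap}

In the remaining proofs, the round inputs are drawn independently from a distribution whose support is a trap $J'$.
The regret bound holds on each input, and hence also on average.
Call a round \emph{idle} if the chosen strategy has zero gain throughout $J'$, and \emph{active} otherwise.
The expert plays a strategy of maximum expected gain $\gamma$.
No round then contributes negative expected regret, so
\begin{equation}
\label{eq:idle}
 \gamma\cdot\E[\text{number of idle rounds}]\le CN^\alpha .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Choose a distribution with support $J'$ that is so concentrated on one input that $\gamma>0$.
Let $p>0$ be a constant smaller than all its probabilities.
Since $J'$ is a trap, every active round loses at least $g_0$ with conditional probability at least $p$.

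Let $h=\lfloor f(N)/g_0\rfloor$.
With probability at least $p^{h+1}$, each of the first $h+1$ active rounds that takes place is such a loss.
On this event there are at most $h$ active rounds, since otherwise the budget would fall below $-f(N)$.
By \eqref{eq:idle}, $\gamma p^{h+1}(N-h)\le CN^\alpha$.
Hence $h=\Omega(\log N)$.
\end{proof}

\subsection{Problems in which randomization does not help}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Let $\mu_0$ be a distribution under which no strategy has positive expected gain.
Let $J'$ be its support, and fix $j_0\in J'$.
For $\theta\in[0,1]$, let $\mu_\theta$ choose $j_0$ with probability $\theta$ and sample from $\mu_0$ otherwise.
The maximum expected gain $v(\theta)$ is convex and piecewise linear.
It is nonnegative because a safe strategy exists, and $v(0)=0<v(1)$.
Let $\theta_0<1$ be its last zero.
There are constants $a,\delta_0>0$ with $\theta_0+\delta_0<1$, and a single strategy, that attain $v(\theta_0+\delta)=a\delta$ for all $0\le\delta\le\delta_0$.
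This strategy is the expert.

Under each of these distributions, all inputs in $J'$ have probability bounded below by a constant.
Hence the gain $Y$ of an active round satisfies $\E[Y]\le a\delta$ and $\E[Y^2]\ge v_0$ for a constant $v_0>0$, conditional on the past and the chosen strategy.
Set
\[
 b=f(N)+G,\qquad \delta=\min\Bigl\{\delta_0,\frac{v_0}{50ab}\Bigr\},
\]
and draw $N$ rounds from $\mu_{\theta_0+\delta}$.
Let $Z_t=b+\Phi(t)\ge0$.
Let $\tau$ be the first time with $Z_t\ge4b$, or $N$ if there is none.
Then $Z_t\le5b$ for $t\le\tau$.

An idle round leaves $Z_t$ unchanged.
An active round up to time $\tau$ increases $(5b-Z_t)^2$ in expectation by at least $v_0-10ba\delta\ge v_0/2$.
Since $(5b-Z_t)^2\le25b^2$, the number $Q$ of active rounds up to $\tau$ satisfies $\E[Q]\le50b^2/v_0$.
It follows that
\[
 \E[Z_\tau]\le b+a\delta\,\E[Q]\le2b .
\]
By Markov's inequality, $Z_t$ stays below $4b$ in all $N$ rounds with probability at least $1/2$.
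The expected number of idle rounds is therefore at least $N/2-\E[Q]$, and \eqref{eq:idle} gives
\[
 a\delta\Bigl(\frac N2-\frac{50b^2}{v_0}\Bigr)\le CN^\alpha .
\]
Either $b^2\ge v_0N/200$, or $a\delta N/4\le CN^\alpha$.
Since $\delta=\Omega(1/b)$ and $\alpha\ge1/2$, both alternatives imply $b=\Omega(N^{1-\alpha})$.
\end{proof}

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:examples}}
\label{app:examples}

Types are invariant under scaling, so we use unscaled costs.
In ski rental, buying on day $P$ has ratio $2-1/P$.
Buying on day $i<P$ has the larger ratio $1+(P-1)/i$ on a season of $i$ days.
Buying after day $P$, or never, has ratio at least two on a season of $2P$ days.
Thus $c=2-1/P$, and buying on day $P$ is the only safe strategy.
Its gain is zero on seasons of at least $P$ days, so the problem is not of type I.
Its gain is positive on shorter seasons, so no trap contains one of them.
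On the remaining seasons, buying on the first day always has positive gain.
Hence there is no trap, and the type is II.

For the other types, consider guessing a bit.
A correct guess costs $1$, a wrong guess costs $4$, and declining to guess costs $h\in\{2,3,4\}$.
Then $c=h$, declining has zero gain, and a guess has gain $h-1$ or $h-4$.
For $h=4$, both guesses are safe and the type is I.
For $h=3$, the two inputs form a trap and a random guess has expected gain $1/2$, so the type is III.
For $h=2$, no strategy has positive expected gain on a uniformly random bit, so the type is IV.
\qed

\subsection{Proof of Lemma~\ref{lem:sqrt}}
\label{app:sqrt}

Let $s_0$ minimize the expected cost under the uniform distribution on $J$.
Since $c>1$, there is an input $j$ with $\kappa(s_0,j)>\opt(j)$.
Move along the segment from the uniform distribution to the point mass at $j$, and let $\mu$ be the last distribution for which $s_0$ is optimal.
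A strategy $s_1$ that is optimal immediately afterwards is also optimal for $\mu$, and $\kappa(s_1,j)<\kappa(s_0,j)$.
Under $\mu$, the cost difference of $s_0$ and $s_1$ therefore has mean zero and positive variance.

Draw $N$ rounds independently from $\mu$, and let $v$ be the expected cost of $s_0$ in one round.
Every online algorithm pays at least $Nv$ in expectation.
The cheaper of the two constant experts pays, in expectation, $Nv$ minus half the expected absolute difference of their total costs.
By the central limit theorem, this difference is $\Omega(\sqrt N)$.
Some fixed input attains at least the average regret.
\qed

\end{document}
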